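# On the Trade-off between Measurements and Iterations of CoSaMP and Subspace Pursuit for Gaussian Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Call a $K$-sparse signal flat if its $K$ non-zero entries have equal magnitude. For fixed $t$, the signal dependent iteration bound of Satpathi and Chakraborty guarantees that CoSaMP recovers all flat signals in $t$ iterations from order $K^{1+1/t}\ln N$ Gaussian measurements. We determine how far this can be improved. We assume noiseless data, a zero initial estimate and a real Gaussian $m\times N$ matrix with $N\ge K^3$ and $CK\ln N\le m\le N$, where $C$ is a large absolute constant. The results hold with probability tending to one as $K\to\infty$.

In this range, for both CoSaMP and subspace pursuit (SP), $t^{-1}K^{2t/(2t-1)}\ln N$ measurements are necessary and sufficient, up to absolute constants, to recover all flat signals in $t$ iterations. The lower bound is attained by zero-one signals. For signals of polynomial dynamic range and $m=\lceil K^{1+\gamma}\ln N\rceil$ with fixed $0<\gamma<1$, we also locate the worst-case number of iterations in an interval of length $5/2$.

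## 1. Introduction

Compressed sensing seeks a $K$-sparse vector $x\in\mathbb R^N$ from $y=Ax$, where $A$ is an $m\times N$ matrix. Compressive sampling matching pursuit (CoSaMP) [1] and subspace pursuit (SP) [2] do this by repeatedly enlarging and pruning an estimate of the support. Their guarantees rest on the restricted isometry property (RIP).

**Definition 1.** The restricted isometry constant (RIC) $\delta_s$ of $A$ is the least number such that $\big|\|Av\|^2-\|v\|^2\big|\le\delta_s\|v\|^2$ for all $s$-sparse $v$.

For a small RIC, it was shown in [1, 2] that $O(K)$ iterations suffice for every signal, and that $O(\ln K)$ suffice when the non-zero entries have comparable magnitudes. A linear bound for hard thresholding pursuit was given in [3]. Building on [3] and [4], Satpathi and Chakraborty [5] obtained bounds $\lceil cK\rceil$ for CoSaMP and SP. For CoSaMP with $\delta_{4K}<1/2$, they also gave the signal dependent bound

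$$k_{\min}=\left\lceil\frac{\ln(\|x\|/\tilde x_K)}{\ln(1/\rho_{4K})}\right\rceil,\qquad \rho_{4K}=\sqrt{\frac{2\delta_{4K}^2(1+2\delta_{4K}^2)}{1-\delta_{4K}^2}},\tag{1}$$

where $\tilde x_K$ is the smallest non-zero magnitude in $x$. A bound of the same form holds for SP [2, 4]. Later work [6] relaxes the condition on the RIC, but its decay rate is still proportional to the RIC.

In this paper, we ask how far (1) can be improved for Gaussian matrices. As in (1), one matrix must serve all signals. For flat signals and fixed $t$, (1) guarantees recovery in $t$ iterations when $m$ is of order $K^{1+1/t}\ln N$. Under the size restrictions (3) below, Theorems 1 and 2 show that the true threshold for both algorithms is

$$m\asymp t^{-1}K^{2t/(2t-1)}\ln N,\tag{2}$$

with constants independent of $t$. Two iterations thus need order $K^{4/3}\ln N$ measurements, and three need order $K^{6/5}\ln N$. In Theorem 3, we extend the analysis to polynomial dynamic range and polynomial oversampling. There the ratio $\|x\|/\tilde x_K$ in (1) can be divided by $K^{1/4}$, and the resulting count is correct up to an additive constant.

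The case $t=1$ is essentially plain thresholding, whose lack of uniform guarantees at near-linear $m$ is known; see [7] for random Fourier samples. To our knowledge, both directions of (2) are new for $t\ge2$.

## 2. Notations and a short review of the two algorithms

We write $a_j$ for the columns of $A$, $A_J$ for a column submatrix, and $E=A^TA-I$. For any other vector or matrix, the subscript $J$ sets the rows outside $J$ to zero. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$ the Frobenius norm. The support $S$ of $x$ always has exactly $K$ elements. Flat signals are normalized to have non-zero entries $\pm1$.

The algorithms are listed in Table 1. They start from $x^0=0$ and $S^0=U^0=\emptyset$, and stop when the residue $r^n=y-Ax^n$ vanishes. Ties go to the smaller index.

**Table 1.** Iteration $n$ of CoSaMP ($h=2K$) and SP ($h=K$).

| Stage | Operation |
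|---|---|
| Identification | $\Gamma^n$ indexes the $h$ largest magnitudes in $A^Tr^{n-1}$ |
| Augment | $U^n=S^{n-1}\cup\Gamma^n$ |
| Estimate | $u^n$ is the least squares solution supported in $U^n$ |
| Update | $S^n\subseteq U^n$ indexes the $K$ largest magnitudes in $u^n$ |
| | CoSaMP: $x^n=u^n_{S^n}$ |
| | SP: $x^n$ is the least squares solution supported in $S^n$ |

Let $T^n=U^n$ for CoSaMP and $T^n=S^n$ for SP. We define

$$M_n=S\setminus U^n,\qquad \sigma_n=\|x_{M_n}\|,\qquad L_n=S\setminus T^n,\qquad w^n=x-x^n-x_{L_n}.$$

Here $\sigma_n$ is the metric of [5, Lemma 1]. The vector $w^n$ is supported in $S\cup S^n$.

The entries of $A$ are independent $\mathcal N(0,1/m)$ variables, and we assume throughout that

$$N\ge K^3,\qquad m\le N,\qquad \theta:=\frac{K\ln N}{m}\le\theta_0.\tag{3}$$

The letter $C$ denotes absolute constants that may change from line to line. They do not depend on $\theta_0$, which is a small absolute constant chosen last. "With high probability" (w.h.p.) means with probability $1-o(1)$ as $K\to\infty$, uniformly in $m$, $N$ and $t$.

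## 3. Proposed Iteration Bounds for Gaussian Sensing Matrices

### 3.1. Iteration Bound for Flat Signals

We use two properties of $A$ that go beyond its RIC. The first says that $\ln N$ orthogonal directions together obey the same RIP bound as one direction. The second bounds the selection threshold from below.

**Lemma 1.** *There is an absolute constant $C_0$ such that the following hold w.h.p.*

*(a) If $|J|\le5K$ and $Y=Y_J$ has at most $\ln N$ columns, then $\|(EY)_J\|_F\le C_0\sqrt{\theta|J|/K}\,\|Y\|$.*

*(b) For every $2K$-sparse $v$, at least $2K$ indices $j$ satisfy $|\langle a_j,Av\rangle|\ge\sqrt{\theta/K}\,\|Av\|$.*

*Proof.* See Appendix A. ∎

Put $\delta=C_0\sqrt{5\theta}$ and take $\theta_0$ so small that $\delta\le1/100$. Part (a) gives $\delta_{5K}\le\delta$. Part (b), with $v$ a coordinate vector, gives $\delta_{4K}\ge\sqrt\theta/2$. Hence $\rho_{4K}\asymp\sqrt\theta$ in (1).

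The next lemma collects standard estimates of the kind used in [4, 5].

**Lemma 2.** *If the property in Lemma 1(a) holds, both algorithms satisfy*

$$\|u^n-u^n_{S^n}\|\le\|(u^n-x)_{U^n}\|\le2\delta\sigma_n\qquad(n\ge1),\tag{4}$$

$$\sigma_n\le\|x_{L_n}\|\le\|x_{S\setminus S^n}\|\le\|x-x^n\|\le2\sigma_n,\tag{5}$$

$$\|w^n\|\le3\|(Ex_{L_n})_{T^n}\|\le6\delta\sigma_n,\tag{6}$$

$$\sigma_{n+1}\le3\delta\sigma_n,\tag{7}$$

$$|\Gamma^{n+1}\setminus L_n|^{1/2}\,|\langle a_i,r^n\rangle|\le8\delta\sigma_n\qquad(i\notin\Gamma^{n+1}).\tag{8}$$

*In particular, $\sigma_n/2\le\|r^n\|\le3\sigma_n$, and $x^n=x$ if and only if $\sigma_n=0$.*

*Proof.* See Appendix B. ∎

Once few entries are missing, the rate in (7) improves from order $\delta$ to order $\delta^2$. To state this, define

$$\alpha_n=\|(Ex_{M_n})_{S\cup S^{n-1}}\|/\sigma_n\le\delta,\qquad \beta_n=\|w^n\|/\sigma_n\le6\delta.$$

**Lemma 3.** *Suppose that the property in Lemma 1(a) holds, $\tilde x_K=1$, $\sigma_n^2\le K/8$ and $\sigma_{n+1}>0$. Then*

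$$\sigma_{n+1}/\sigma_n\le C\big(\sqrt{\theta/K}\,\sigma_n+\alpha_{n+1}\beta_n\big).\tag{9}$$

*Proof.* Write $M=M_{n+1}$. Since $\tilde x_K=1$, we have $|L_n|\le4\sigma_n^2\le K/2$, $|M\cup L_n|\le5\sigma_n^2$ and $\|x_M\|_1\le\sigma_{n+1}^2$. By (8), $|\langle a_i,r^n\rangle|\le4\delta\le1/2$ for $i\in M$. As $x^n$ vanishes on $M$,

$$\begin{aligned}\sigma_{n+1}^2&=\langle x_M,A^Tr^n\rangle-\langle x_M,Ex_{L_n}\rangle-\langle Ex_M,w^n\rangle\\&\le\tfrac12\sigma_{n+1}^2+C\sqrt{\theta/K}\,\sigma_n^2\sigma_{n+1}+\alpha_{n+1}\beta_n\sigma_n\sigma_{n+1}.\end{aligned}$$

The middle term uses Lemma 1(a) with $J=M\cup L_n$. Rearranging gives (9). ∎

Moreover, $\alpha_n$ and $\beta_n$ cannot be of order $\delta$ in many iterations.

**Lemma 4.** *Let $1\le t\le\ln K/\ln\ln K$. For either algorithm, w.h.p., every flat signal with $\sigma_t>0$ satisfies*

$$\sum_{n=1}^t(\alpha_n^2+\beta_n^2)\le C\theta.\tag{10}$$

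*Proof.* See Appendix C. ∎

**Theorem 1.** *There is an absolute constant $c_2$ with the following property. If (3) holds, $t\ge1$ and $m\ge c_2t^{-1}K^{2t/(2t-1)}\ln N$, then w.h.p. CoSaMP and SP recover every flat signal within $t$ iterations.*

*Proof.* The hypothesis reads $\theta/t\le K^{-1/(2t-1)}/c_2$. For large $K$ it holds at $t_0=\lfloor\ln K/\ln\ln K\rfloor$, because $K^{1/(2t_0-1)}=(\ln K)^{1/2+o(1)}$. We may therefore assume $t\le t_0$.

Suppose a flat signal is not recovered, so that $\sigma_t\ge1$. By (7), $\sigma_n\le(3\delta)^n\sqrt K$, and Lemma 3 applies for $1\le n<t$. Summing (9), and using (10) with the Cauchy–Schwarz inequality, gives

$$\sum_{n=1}^{t-1}\sigma_{n+1}/\sigma_n\le C\theta.$$

For $t\ge2$, the arithmetic-geometric mean inequality now yields

$$1\le\sigma_t^2\le9\delta^2K\Big(\frac{C\theta}{t-1}\Big)^{2t-2}\le K\Big(\frac{C'\theta}{t}\Big)^{2t-1}$$

with $C'$ absolute, where we used $t\le2^{2t-1}$. For $t=1$, the final bound follows directly from (7). Any $c_2>C'$ gives a contradiction. ∎

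### 3.2. A Matching Lower Bound

A flat signal fixed before $A$ is drawn satisfies $\|A^Ty-x\|_\infty=O(\sqrt\theta)$ w.h.p., and is recovered in one iteration. A slow signal must therefore be chosen as a function of $A$.

We choose most of its columns so that they mask a chain of small blocks, of which at most one becomes visible in each iteration. The parameter $p$ below is needed only in Section 3.3. The case $p=0$ gives a zero-one signal and is the converse of Theorem 1.

**Theorem 2.** *Fix an integer $p\ge0$, and put $c_1=1/20000$ and $\Omega=\theta^{-1/2}\ln^2K$. Suppose (3) holds, $t\ge1$ and $m\le c_1t^{-1}K^{2t/(2t-1)}\ln N$. Then, for either algorithm, w.h.p. there is a signal with $K$ non-zero entries, all in $\{1,\Omega,\dots,\Omega^p\}$, that is not recovered within $p+t$ iterations.*

*Proof.* Throughout, $K$ is large in terms of $p$.

**Step 1: blocks and couplings.** Let $q=\lfloor K^{1/(2t-1)}/8\rfloor$. The hypothesis reads $K^{1/(2t-1)}\ge t/(c_1\theta)$, and so

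$$q\ge\frac{t}{16c_1\theta}\ge10,\qquad t\le\ln K\le2t\ln(16q)\le2tq.\tag{11}$$

The support will consist of blocks $B_{-p},\dots,B_t$ of sizes

$$b_k=\Big\lfloor\frac K{4p}\Big\rfloor\ \ (k<0),\qquad b_k=t^2q^{2(t-k)}\ \ (k>0),\qquad b_0=K-\sum_{k\ne0}b_k.$$

The signal equals $\Omega^{-k}$ on $B_k$ for $k<0$, and $1$ on the other blocks. We call the blocks with $k\le0$ *anchors*. Let $\xi=(\sqrt{b_1},\dots,\sqrt{b_t})^T$. Since $8^{2t-1}\ge8t^4$,

$$\|\xi\|^2\le2t^2q^{2t-2}\le\frac K{4t^2q},\qquad b_0\ge\frac K2.\tag{12}$$

Let $D$ be the $t\times t$ matrix with $1$ on the diagonal, $-1/q$ just below it, and zeros elsewhere. Put $\Phi=(1+1/q)^{-3}D^TD$. Then $\Phi$ is tridiagonal. Also $D\xi=\xi_1e_1$, so $\Phi\xi$ is a multiple of $e_1$. The singular values of $D$ lie within $1/q$ of $1$, so the eigenvalues of $\Phi^{-1}-I$ lie in $[1/q,7/q]$.

Let $H$ be the $b_0\times t$ matrix with $H_{ik}=\sqrt{2/b_0}\cos(\pi k(i-\frac12)/b_0)$. Its columns are orthonormal and orthogonal to the all-ones vector $\mathbf 1$. By (12), $\|\xi\|^2/b_0\le1/(2q)$, so we may define

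$$R=-b_0^{-1}\mathbf 1\xi^T+H\big(\Phi^{-1}-I-b_0^{-1}\xi\xi^T\big)^{1/2}.$$

Let $\mathcal H$ be the span of $\mathbf 1$ and the columns of $H$, and let $P$ be the orthogonal projection onto it. Then

$$R^T\mathbf 1=-\xi,\qquad R^TR=\Phi^{-1}-I,\qquad\|Pe_i\|^2\le\frac{6t}K,\qquad\|R^Te_i\|^2\le\frac{42t}{qK}.\tag{13}$$

**Step 2: planting.** Reserve fixed indices for the blocks with $k\ne0$. Let $X$ be the $m\times t$ matrix whose $k$-th column is $b_k^{-1/2}\sum_{i\in B_k}a_i$. Its entries are independent $\mathcal N(0,1/m)$ variables, so $\|X\|\le2$ w.h.p.

Among the other indices, fix $b_0$ disjoint groups of size $\lfloor N/K\rfloor$. Choose one index uniformly from the $i$-th group and add $\mu_i=XR^Te_i$ to its column, independently for each $i$. The chosen indices form $B_0$.

This changes the law of $A$ by $o(1)$ in total variation. To see this, condition on the reserved columns, with $\|X\|\le2$. By (11) and (13),

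$$m\|\mu_i\|^2\le2688c_1\ln N\le\tfrac16\ln N.$$

The likelihood ratio of the new law to the old therefore has second moment

$$\prod_{i=1}^{b_0}\Big(1+\frac{e^{m\|\mu_i\|^2}-1}{\lfloor N/K\rfloor}\Big)\le\exp(2K^2N^{-5/6})=1+o(1).$$

The existence of a slow signal is a property of $A$ alone. It thus suffices to prove that $x$ is slow w.h.p. under the new law. Under this law, the conclusions of Lemma 1 still hold w.h.p.

In Steps 3 and 4 we condition on the chosen indices. The rows of $A$ are then independent, identically distributed, centered Gaussian vectors. We have $A_{B_0}=G_0+XR^T$, where $G_0$ consists of the unmodified columns. By (13),

$$\sum_{k\ge0}Ax_{B_k}=G_0\mathbf 1.\tag{14}$$

**Step 3: a restricted run.** Call $B_k$ *open* at iteration $n$ if $n>p+k$, and *closed* otherwise. The *restricted run* performs $p+t$ iterations of the algorithm, but ignores closed blocks at the Identification stage. Steps 3 and 4 concern this run.

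Its residue $r^n$ is a function of the data $\mathcal F_n$, consisting of $y$, the columns outside $S$, and the columns of the blocks open at iteration $n$. We now split off from the other columns a part independent of $\mathcal F_n$.

First let $0\le n\le p$. Put

$$y_n=\sum_{k\ge n-p}Ax_{B_k},\qquad \nu_n^2=\sum_{n-p\le k\le0}\|x_{B_k}\|^2.$$

Set $\bar x_i=x_i$ on the anchors and $\bar x_i=0$ elsewhere. By (14), regression on $y_n$ gives

$$a_i=\bar x_i\,y_n/\nu_n^2+\phi_{i,n}\qquad(i\in B_k,\ k\ge n-p),\tag{15}$$

with $\phi_{i,n}$ independent of $\mathcal F_n$.

For $n>p$, define

$$\Sigma=I+RR^T,\quad G=A_{B_0}\Sigma^{-1/2},\quad\ell_k=\Sigma^{-1/2}Re_k,\quad F=X-G\Sigma^{-1/2}R,\quad\eta=\Sigma^{1/2}\mathbf 1+\Sigma^{-1/2}R\xi.$$

By (13), $R^T\Sigma^{-1}R=I-\Phi$. Computing covariances shows that $G$ has independent $\mathcal N(0,1/m)$ entries, and that $F$ is independent of $G$ with row covariance $\Phi/m$. Moreover,

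$$\sum_{k\ge0}Ax_{B_k}=G\eta+F\xi,\qquad\langle\ell_j,\ell_k\rangle=(I-\Phi)_{jk},\qquad\langle\ell_k,\eta\rangle=-(\Phi\xi)_k.$$

The vectors $\eta$ and $\ell_k$ lie in $\mathcal H$, and $\|\ell_k\|^2\le7/q$. For $k\ge2$, the form of $\Phi$ has two consequences:

- $\ell_k$ is orthogonal to $\eta,\ell_1,\dots,\ell_{k-2}$;
- $Fe_k$ is independent of $(G,F\xi,Fe_1,\dots,Fe_{k-2})$.

The deviations $a_i-Xe_k/\sqrt{b_k}$, $i\in B_k$, are independent of $X$ and of all columns outside $B_k$. If $k>n-p\ge1$, then $\mathcal F_n$ contains only blocks with index at most $k-2$. Hence

$$a_i=G\ell_k/\sqrt{b_k}+\phi_{i,n}\qquad(i\in B_k,\ k>n-p\ge1),\tag{16}$$

again with $\phi_{i,n}$ independent of $\mathcal F_n$.

In (15) and (16), $\phi_{i,n}$ has independent centered Gaussian entries of variance at most $1/m$. Recall that $\theta/K=(\ln N)/m$. Except with probability at most $2K(p+t)N^{-0.405}=o(1)$, all these vectors satisfy

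$$|\langle\phi_{i,n},r^n\rangle|\le0.9\sqrt{\theta/K}\,\|r^n\|.\tag{17}$$

Similarly, except with probability at most $2/N$,

$$|\langle a_j,y\rangle|\le2\sqrt{\theta/K}\,\|y\|\qquad(j\notin S).\tag{18}$$

**Step 4: rotation of an anchor.** We use the following fact. Let $V$ be an $m\times b$ matrix with independent $\mathcal N(0,1/m)$ entries, and let $\mathcal W\subset\mathbb R^b$ be a fixed subspace of codimension $d$. Let $\psi\in\mathbb R^m$ be a function of $V$ and of variables independent of $V$. Suppose $\psi$ is unchanged by $V\mapsto VO$ for every orthogonal $O$ fixing $\mathcal W$ pointwise.

Let $v$ be the projection onto $\mathcal W^\perp$ of either $V^T\psi$ or $V^\dagger\psi$, where $\dagger$ denotes the pseudoinverse. The substitution preserves the law of $V$ and sends $v$ to $O^Tv$. So $v$ is rotation invariant in $\mathcal W^\perp$, and for any fixed vector $\zeta$ the spherical cap bound gives

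$$\Pr\big(|\langle\zeta,v\rangle|>\epsilon\|\zeta\|\|v\|\big)\le2e^{-d\epsilon^2/2}.\tag{19}$$

Say that an open anchor $B$ is *kept up to $n$* if $B\subseteq U^j$ for every $j\le n$ at which it is open, and $B\subseteq S^j$ for every such $j<n$. In that case, $Au^n_B$ can be computed from the following information:

- the range of $A_B$;
- the data $\mathcal F_n$ with the columns of $B$ removed;
- the numbers $d_j=|\Gamma^j\cap B|$ for $j\le n$.

Indeed, while $B$ is open, $\Gamma^j\setminus B$ consists of the best $h-d_j$ eligible indices outside $B$. The least squares steps need only the range of $A_B$ to find the fitted component in that range and the coefficients outside $B$. When $B\subseteq S^j$, the set $S^j\setminus B$ consists of the best $K-|B|$ indices of $U^j\setminus B$. These rules also determine $r^n$ if $B\subseteq S^n$.

For each *deterministic* sequence $(d_j)$, the same rules define candidate vectors $\psi$, whether or not $B$ is actually kept. We apply (19) to all candidates, in three ways.

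*(i) Coefficients on $B_0$.* Take $V=G$, $\mathcal W=\mathcal H$ and $\epsilon=8t\sqrt{q/K}$. These rotations leave $y$ and all columns outside $B_0$ unchanged. For $\psi=Au^n_{B_0}$, the projection of $G^\dagger\psi$ is $(I-P)(u^n-x)_{B_0}$, viewed in $\mathbb R^{b_0}$, because $\Sigma$ is the identity on $\mathcal H^\perp$. Take $\zeta=e_i$, and bound the component in $\mathcal H$ by (13). If $B_0$ is kept up to $n$, this gives

$$|u^n_i-x_i|\le9t\sqrt{q/K}\,\|(u^n-x)_{U^n}\|\qquad(i\in B_0).\tag{20}$$

*(ii) Correlations with closed blocks.* Let $k>n-p\ge1$. Take $V=G$, $\mathcal W=\mathcal H\cap\ell_k^\perp$, $\zeta=\ell_k$ and the same $\epsilon$. These rotations fix $\eta,\ell_1,\dots,\ell_{k-2}$, so they leave the listed information unchanged. Take $\psi=r^n$, and note that $\|G^Tr^n\|\le\|A_{B_0}^Tr^n\|$. If $B_0$ is kept up to $n$ and $B_0\subseteq S^n$, we get

$$|\langle G\ell_k,r^n\rangle|\le8t\sqrt{7/K}\,\|A_{B_0}^Tr^n\|.\tag{21}$$

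*(iii) Coefficients on the other anchors.* For $k<0$, take $V=A_{B_k}$, $\mathcal W=\operatorname{span}(\mathbf 1)$ and $\epsilon=(\ln K)^{3/2}/\sqrt K$. As in (i), if $B_k$ is kept up to $n$, then

$$|u^n_i-x_i|\le2(\ln K)^{3/2}K^{-1/2}\|(u^n-x)_{U^n}\|\qquad(i\in B_k).\tag{22}$$

Cases (i) and (ii) involve at most $t$ iterations, $K^t$ sequences and $K$ test vectors. There $d\ge K/4$, so by (11) each test fails with probability at most $2e^{-8t^2q}\le2K^{-4t}$. Case (iii) involves $e^{O(\ln^2K)}$ tests, each failing with probability at most $2e^{-(\ln K)^3/(16p)}$. Thus the implications (20)–(22) hold simultaneously w.h.p.

**Step 5: the true run is the restricted run.** Assume (17), (18), (20)–(22) and the conclusions of Lemma 1. We prove the following by induction on $n\le p+t$: the two runs agree through iteration $n$, and each $S^j$ with $j\le n$ contains all anchors open at iteration $j$.

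The case $n=0$ is trivial. Suppose the claim holds for some $n<p+t$. Then $B_t\subseteq M_n$, so $r^n\ne0$.

If $n\le p$, then $L_n=M_n=\bigcup_{k\ge n-p}B_k$ and $y_n=Ax_{L_n}$. By (5) and the RIP, $|\langle y_n,r^n\rangle-\sigma_n^2|\le2\delta\sigma_n^2$. By (12), $\nu_n^2\le\sigma_n^2=\nu_n^2+\|\xi\|^2\le1.05\nu_n^2$. Therefore

$$0.9\le\langle y_n,r^n\rangle/\nu_n^2\le1.1.\tag{23}$$

*No closed index is selected.* Let $i\in B_k$ with $k>n-p$. We claim that

$$|\langle a_i-\phi_{i,n},r^n\rangle|<0.1\sqrt{\theta/K}\,\|r^n\|.\tag{24}$$

Suppose first that $n\le p$. If $k\ge1$, the left side is zero. Otherwise $n<p$, and by (23) it is at most

$$1.1x_i\le\frac{1.1\sigma_n}{\Omega\sqrt{b_{n-p}}}=o\big(\sqrt{\theta/K}\big)\|r^n\|.$$

Now suppose $n>p$, so that $B_0\subseteq S^n$. For SP, $A_{B_0}^Tr^n=0$. For CoSaMP, $A_{B_0}^Tr^n=A_{B_0}^TA(u^n-u^n_{S^n})$, which has norm at most $2\delta^2\sigma_n\le4\delta^2\|r^n\|$ by (4) and the RIP. Since $b_k\ge t^2$, (21) bounds the left side of (24) by $C\theta\|r^n\|/\sqrt K$. This proves (24) for small $\theta_0$.

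By (17) and (24), every closed index has correlation of magnitude strictly below $\sqrt{\theta/K}\|r^n\|$. By Lemma 1(b), the true run selects none of them. So the runs agree at iteration $n+1$.

*A newly opened anchor is selected.* Let $n\le p$ and $i\in B_{n-p}$. This block has the largest missing magnitude, so $x_i\ge\sigma_n/\sqrt K$. By (15), (17) and (23),

$$\langle a_i,r^n\rangle\ge\sigma_n/(2\sqrt K).$$

If $n=0$, this exceeds the magnitude of every correlation outside the block, by (18) and the preceding bound on closed indices.

If $n\ge1$, then $\Gamma^{n+1}\cap L_n\subseteq B_{n-p}$ and $b_{n-p}\le7K/8$. Hence $|\Gamma^{n+1}\setminus L_n|\ge K/8$. By (8), every unselected correlation has magnitude at most $23\delta\sigma_n/\sqrt K<\sigma_n/(2\sqrt K)$. In both cases $i\in\Gamma^{n+1}$.

*Open anchors survive the Update stage.* Every open anchor $B_k$ is now kept up to $n+1$. By (7), $\sigma_{n+1}\le\sigma_{p+k+1}$, and the latter is the norm of $x$ on the blocks after $B_k$.

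For $k=0$, this norm is $\|\xi\|$. Then (4), (12) and (20) give $|u_i^{n+1}-1|\le9\delta$ on $B_0$. For $k<0$ and $i\in B_k$, the norm is at most $\sqrt Kx_i/\Omega$, and (22) gives $|u_i^{n+1}-x_i|=o(x_i)$.

Let $\omega$ be the smallest signal value on an open anchor. All open anchors thus have coefficients at least $\omega/2$. The signal values on $M_{n+1}$ are at most $\omega$. By (4), the number of indices $j\notin S$ with $|u_j^{n+1}|\ge\omega/2$ is therefore at most

$$16\delta^2\sigma_{n+1}^2/\omega^2\le|M_{n+1}|.$$

Only $K-|M_{n+1}|$ indices of $S$ belong to $U^{n+1}$. So at most $K$ coefficients reach $\omega/2$ in magnitude, and all of them are retained.

This completes the induction. The block $B_t$ is closed through iteration $p+t$, so $x$ has not been recovered by then. ∎

Theorems 1 and 2 establish (2). Table 2 compares it with (1). For flat signals and fixed $t$, the order of measurements at which (1) guarantees $2t-1$ iterations is exactly the order needed for $t$ iterations.

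**Table 2.** Order of $m/\ln N$ for recovery of all flat signals in $t$ iterations, under (3).

| $t$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Sufficient by (1) | $K^2$ | $K^{3/2}$ | $K^{4/3}$ | $K^{5/4}$ |
| Necessary and sufficient | $K^2$ | $K^{4/3}$ | $K^{6/5}$ | $K^{8/7}$ |

As the constants in (2) do not depend on $t$, it also covers the usual scaling $m\asymp K\ln N$, where (1) is of order $\ln K$.

**Corollary 1.** *Suppose (3) holds and $\theta$ is bounded away from zero. For either algorithm, w.h.p., the largest number of iterations taken by a flat signal is $(\frac12+o(1))\ln K/\ln\ln K$.*

*Proof.* For fixed $s>0$ and $t=\lfloor s\ln K/\ln\ln K\rfloor$, we have $t^{-1}K^{1/(2t-1)}=(\ln K)^{1/(2s)-1+o(1)}$. Apply Theorem 1 if $s>1/2$, and Theorem 2 with $p=0$ if $s<1/2$. ∎

### 3.3. Extension to Signals with Unequal Magnitudes

**Theorem 3.** *Fix $0<\gamma<1$ and $\lambda\ge1/2$, and put $\kappa=(4\lambda-1)/(2\gamma)$. Let $N\ge K^3$ and $m=\lceil K^{1+\gamma}\ln N\rceil$. For either algorithm, let $T$ be the largest number of iterations taken by a signal with $K$ non-zero entries and $\|x\|/\tilde x_K\le K^\lambda$. Then, w.h.p.,*

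$$\kappa-\tfrac12\le T\le\kappa+2.$$

*Proof.* Here $\theta\sim K^{-\gamma}$, and (3) holds for large $K$.

For the upper bound, normalize $\tilde x_K=1$ and let $n_0=\lfloor(2\lambda-1)/\gamma\rfloor+2$. By (7), $\sigma_{n_0}^2=O(K^{2\lambda-\gamma n_0})=o(\theta K)$. From then on, Lemma 3 gives $\sigma_{n+1}\le C\theta\sigma_n$. For fixed $n\ge n_0$, it follows that

$$\sigma_n^2=O\big(K^{2\lambda+\gamma n_0-2\gamma n}\big)=O\big(K^{2\gamma(\kappa+1-n)}\big).$$

At $n=\lfloor\kappa\rfloor+2\ge n_0$, this is less than $1$, and so $\sigma_n=0$.

For the lower bound, let $t\ge1$ be the largest integer with $(2t-1)\gamma<1$. Let $p=\max\{0,\lceil(2\lambda-1)/\gamma\rceil-1\}$. For large $K$, Theorem 2 applies, and its signal satisfies $\|x\|/\tilde x_K\le\Omega^p\sqrt K\le K^\lambda$. Hence

$$T\ge p+t+1\ge\frac{2\lambda-1}\gamma+\frac1{2\gamma}-\frac12=\kappa-\frac12.\qquad∎$$

At $\|x\|/\tilde x_K=K^\lambda$, the quotient in (1) tends to $2\lambda/\gamma=\kappa+1/(2\gamma)$. Dividing $\|x\|/\tilde x_K$ by $K^{1/4}$ turns this limit into $\kappa$. Since $\gamma$ may be arbitrarily small, no higher power of $K$ works for all $\gamma$, even if an absolute constant is added to the bound.

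## Appendix A. Proof of Lemma 1

(a) Fix $J$ with $|J|=s$, let $E_{JJ}$ be the corresponding principal submatrix, and put $d=\lfloor\ln N\rfloor$. By duality, $\|(EY)_J\|_F\le\mu\|Y\|$, where

$$\mu=\sup\{\langle E_{JJ},Z\rangle:\operatorname{rank}Z\le d,\ \|Z\|_F=1\}.$$

By [8, Lemma 3.1], this set of matrices contains a $1/4$-net, in the Frobenius norm, of size at most $36^{(2s+1)d}$. A matrix of rank at most $2d$ is the sum of two Frobenius-orthogonal matrices of rank at most $d$. So $\mu$ is at most twice the maximum over the net.

For fixed $Z$, the variable $\langle E_{JJ},Z\rangle$ is an average of $m$ independent centered Gaussian quadratic forms. Bernstein's inequality gives

$$\Pr(|\langle E_{JJ},Z\rangle|>\epsilon)\le2e^{-m\epsilon^2/C}\qquad(0<\epsilon\le1).$$

Take $\epsilon=\frac12C_0\sqrt{s\ln N/m}$ with $C_0$ large. This is at most $1$ for small $\theta_0$. A union bound over the net, the at most $N^s$ sets $J$, and $s\le5K$ proves (a).

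(b) Fix $J$ with $|J|=2K$ and condition on $A_J$. The unit sphere of its range has a $1/(20\sqrt m)$-net of size at most $(60\sqrt m)^{2K}$.

For a net point $z$, the variables $\sqrt m\langle a_j,z\rangle$ with $j\notin J$ are independent standard normal. For large $N$, each exceeds $1.1\sqrt{\ln N}$ with probability at least $N^{-0.61}$. Since $K\le N^{1/3}$, Chernoff's bound shows that fewer than $2K$ of them do so with probability at most $\exp(-N^{0.39}/16)$.

As $m\le N$, there are only $\exp(O(N^{1/3}\ln N))$ pairs $(J,z)$, so a union bound applies. By (a), $\|a_j\|\le2$. Passing from the net to an arbitrary unit vector thus changes a correlation by at most $0.1/\sqrt m$, which proves (b). ∎

## Appendix B. Proof of Lemma 2

For $|J|\le3K$, the least squares solution supported in $J$ has error $(A_J^TA_J)^{-1}A_J^TAx_{S\setminus J}$ on $J$. Its norm is at most $\|(Ex_{S\setminus J})_J\|/(1-\delta)$. This gives the second inequality of (4), and the first inequality of (6) for SP.

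The first inequality of (4) holds because $u^n_{S^n}$ is a best $K$-term approximation of $u^n$ and $x_{U^n}$ is $K$-sparse. It implies

$$\|u^n_{S^n}-x_{U^n}\|\le2\|(u^n-x)_{U^n}\|.$$

This gives the first inequality of (6) for CoSaMP. For both algorithms, it also gives $\|x_{U^n\setminus S^n}\|\le4\delta\sigma_n$. Hence $\|x-x^n\|\le(1+3\delta)(1+4\delta)\sigma_n$, and (5) and the rest of (6) follow.

Next put $v=x-x^n$ and $J=\Gamma^{n+1}\setminus(S\cup S^n)$. For CoSaMP, $|J|\ge|M_{n+1}|$. For SP, $|\Gamma^{n+1}\setminus S|\ge|M_{n+1}|$, and $A^Tr^n$ vanishes on $S^n$. In either case, the selection rule gives $\|(A^Tr^n)_{M_{n+1}}\|\le\|(A^Tr^n)_J\|$. Since $A^Tr^n=v+Ev$,

$$\sigma_{n+1}\le\|(Ev)_{M_{n+1}}\|+\|(Ev)_J\|\le\sqrt2\,\delta\|v\|,$$

which proves (7).

Finally, $A^Tr^n=w^n+Ev$ outside $L_n$. Its norm on $\Gamma^{n+1}\setminus L_n$ is therefore at most $8\delta\sigma_n$. Every selected correlation dominates every unselected one in magnitude, which proves (8). ∎

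## Appendix C. Proof of Lemma 4

Assume the property in Lemma 1(a), and let $W=S\cup S^1\cup\dots\cup S^t$. Since $|S^n\setminus S|=|S\setminus S^n|\le4\sigma_n^2$, (7) gives $|W|\le2K$.

Let $Y$ have columns $x_{M_n}/\sigma_n$, and let $Y'$ have columns $x_{L_n}/\|x_{L_n}\|$, for $0\le n\le t$. In either matrix, distinct columns $n$ and $k$ have inner product between $0$ and $2(3\delta)^{|n-k|}$, by (5) and (7). So all singular values lie in $[0.9,1.1]$, and Lemma 1(a) gives

$$\|(EY)_W\|_F^2+\|(EY')_W\|_F^2\le C\theta.\tag{C.1}$$

This bounds $\sum\alpha_n^2$. By (6), it also bounds $\sum\beta_n^2$ for SP.

For CoSaMP, we must also control the columns in $U^n\setminus W$. Put $z_n=Ax_{M_n}/\sigma_n$ and $Z=[z_1,\dots,z_t]$, so that $\|Z\|\le2$ and $\beta_n\le3\|A_{U^n}^Tz_n\|$. Let $\Pi_n$ be the orthogonal projection onto the span of $r^0,\dots,r^{n-1}$. If $j\notin S$ is first selected at iteration $k$, put $\hat a_j=(I-\Pi_k)a_j$.

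We first show that, w.h.p., all the signals under consideration satisfy

$$\sum_{n=1}^t\ \sum_{j\in U^n\setminus S}\langle\hat a_j,z_n\rangle^2\le C\theta.\tag{C.2}$$

For this estimate, we do not condition on the event of Lemma 1. Fix $x$ and condition on $A_S$. At iteration $k$, reveal $A^Tr^{k-1}$, and then reveal the new selected columns one at a time. Each observation is linear in $A$ and is chosen using only earlier observations. Before a new column $a_j$ is revealed, it has been observed only through $\Pi_ka_j$. Given the past, $\hat a_j$ therefore has law $\mathcal N(0,(I-\Pi_k)/m)$.

List these vectors in order as $g_1,\dots,g_{3Kt}$, padding with zeros. Fix non-empty candidates for $M_1,\dots,M_t\subseteq S$, which determine $Z$. Also fix sets $J_n\subseteq\{1,\dots,3Kt\}$ with $|J_n|\le3K$, and let

$$\Xi=\sum_{n=1}^t\sum_{l\in J_n}\langle g_l,z_n\rangle^2.$$

Given the past, the contribution of $g_l$ is stochastically at most $\|Z\|^2/m$ times a chi-squared variable with $\#\{n:l\in J_n\}$ degrees of freedom. Successive conditioning gives

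$$\mathbb E\exp\big(m\Xi/(4\|Z\|^2)\big)\le2^{3Kt/2}.$$

The number of choices of $x$, $(M_n)$ and $(J_n)$ is at most $(2N)^K2^{Kt}(et)^{3Kt}$. This is at most $e^{CK\ln N}$, because $t\le\ln N$ and $t\ln t\le\ln N$. By Markov's inequality and a union bound, w.h.p. $\Xi\le C\theta\|Z\|^2$ for all choices. This proves (C.2).

The rest is deterministic. For $j\in U^n\setminus W$,

$$|\langle a_j-\hat a_j,z_n\rangle|\le\|\Pi_na_j\|\,\|\Pi_nz_n\|.$$

An orthonormal basis of the range of $\Pi_n$ can be written as $AV$, with $V=V_W$ and $\|V\|\le2$. Lemma 1(a) then gives

$$\sum_{j\in U^n\setminus W}\|\Pi_na_j\|^2=\|(EV)_{U^n\setminus W}\|_F^2\le C\theta.$$

Together with (C.1) and (C.2), this gives an absolute constant $C_1$ such that, for all $s\le t$,

$$\sum_{n=1}^s\beta_n^2\le C_1\theta\Big(1+\sum_{n=1}^s\|\Pi_nz_n\|^2\Big).\tag{C.3}$$

We show by induction on $s$ that the left side is at most $2C_1\theta$. Assume this for $s-1$, and note that $\beta_0=0$. The matrix with columns $r^k/\sigma_k=A(x_{M_k}+w^k)/\sigma_k$, $0\le k<s$, has least singular value at least

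$$\sqrt{1-\delta}\,\big(0.9-\sqrt{2C_1\theta}\big)\ge\tfrac12.$$

Put $Q_k=M_{k+1}\cup\dots\cup M_t$. Then

$$\sum_{n=1}^s\|\Pi_nz_n\|^2\le4\sum_{k<s}\sum_{n>k}\frac{\langle r^k,z_n\rangle^2}{\sigma_k^2}\le4\|Y\|^2\sum_{k<s}\frac{\|(A^Tr^k)_{Q_k}\|^2}{\sigma_k^2}.$$

We have $|Q_k|\le2\sigma_{k+1}^2$ and $A^Tr^k=x_{M_k}+Ex_{M_k}+A^TAw^k$. By Lemma 1(a),

$$\frac{\|(A^Tr^k)_{Q_k}\|}{\sigma_k}\le\sqrt2\,\frac{\sigma_{k+1}}{\sigma_k}+C\sqrt{\theta/K}\,\sigma_k+2\beta_k\le C\big(\sqrt{\theta/K}\,\sigma_k+\beta_k\big).$$

The last step uses (9) for $k\ge1$ and (7) for $k=0$. Summing the squares gives

$$\sum_{n=1}^s\|\Pi_nz_n\|^2\le C(1+2C_1)\theta\le1$$

for small $\theta_0$. Substitution into (C.3) completes the induction. ∎

**Comment.** The metric $\sigma_n$ is taken from [5], and Lemma 2 follows the arguments of [1, 2, 4, 5]. The gain over those works comes from Lemmas 3 and 4.

Several other tools are borrowed. Summing the decay rates and applying the arithmetic-geometric mean inequality parallels the superlinear convergence analysis of conjugate gradients [9]. The tridiagonal matrix $\Phi$ is modelled on the chain quadratics used in lower bounds for first-order optimization [10]. The conditioning in Appendix C is Bolthausen's technique, as used in [11]. Planting with a second moment bound is also standard.

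The lower bound is proved only for Gaussian matrices with $N\ge K^3$. Whether a specially designed matrix can beat the exponent $2t/(2t-1)$ is left open.

## References

[1] D. Needell and J. A. Tropp, CoSaMP: Iterative signal recovery from incomplete and inaccurate samples, *Appl. Comput. Harmon. Anal.* 26 (2009) 301–321.

[2] W. Dai and O. Milenkovic, Subspace pursuit for compressive sensing signal reconstruction, *IEEE Trans. Inf. Theory* 55 (2009) 2230–2249.

[3] J.-L. Bouchot, S. Foucart and P. Hitczenko, Hard thresholding pursuit algorithms: Number of iterations, *Appl. Comput. Harmon. Anal.* 41 (2016) 412–435.

[4] C.-B. Song, S.-T. Xia and X.-J. Liu, Improved analyses for SP and CoSaMP algorithms in terms of restricted isometry constants, arXiv:1309.6073.

[5] S. Satpathi and M. Chakraborty, On the number of iterations for convergence of CoSaMP and subspace pursuit algorithms, arXiv:1404.4927.

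[6] Y.-B. Zhao and Z.-Q. Luo, Improved RIP-based bounds for guaranteed performance of two compressed sensing algorithms, arXiv:2007.01451.

[7] H. Rauhut, On the impossibility of uniform sparse reconstruction using greedy methods, *Sampl. Theory Signal Image Process.* 7 (2008) 197–215.

[8] E. J. Candès and Y. Plan, Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements, *IEEE Trans. Inf. Theory* 57 (2011) 2342–2359.

[9] R. Winther, Some superlinear convergence results for the conjugate gradient method, *SIAM J. Numer. Anal.* 17 (1980) 14–17.

[10] Yu. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.

[11] M. Bayati and A. Montanari, The dynamics of message passing on dense graphs, with applications to compressed sensing, *IEEE Trans. Inf. Theory* 57 (2011) 764–785.
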